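\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\ANSGD}{\textsf{ANSGD}}

\title{Stochastic Smoothing with One Tangent Plane:\\
A Short Analysis of Accelerated Nonsmooth SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence rates of Ouyang and
Gray's Accelerated Nonsmooth Stochastic Gradient Descent (\ANSGD):
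$O(1/\sqrt t)$ for convex objectives and $O(1/t)$ for strongly convex ones.
The proof uses one tangent plane of the smoothed objective, taken jointly in
the point and the smoothness parameter, so that lowering this parameter
produces no error term. The algorithm, its parameters and the assumptions are
unchanged. Every term of the original bounds is matched or improved, except
for one variance constant, where the original proof drops a factor of $4$ in
its last step. There we prove the value that the original derivation yields,
and show by a counterexample that the printed value is false.
\end{abstract}

\section{Introduction}

The hinge loss, the absolute loss and many other losses in machine learning
are maxima of affine functions. \citet{nesterov05smooth} showed that
regularizing such a maximum gives a smooth surrogate, to which an accelerated
method can be applied. The algorithm \ANSGD{} of \citet{og12} does this one
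sample at a time, with a smoothness parameter $\gamma_t$ that decreases to
zero. Their main result (Theorem~7 of the arXiv version) is an $O(1/t)$ rate
under strong convexity. Their Theorem~6 is the companion result for convex
objectives.

The difficulty in the analysis is that the surrogate changes at every step.
Earlier proofs deal with this in two ways. The first is to bound the change by
a multiple of $\gamma_t-\gamma_{t+1}$ and to carry these errors through the
recursion. This is the route of \citet{og12}. Related bounds underlie the
randomized smoothing of \citet{duchi12} and the general framework of
\citet{wang23}. The second, taken in the deterministic analyses of
\citet{trandinh15} and \citet{bot19}, uses convexity in $\gamma$ at the old
iterate and convexity in $\bx$ at the query point. Two different dual
maximizers then appear. Reconciling them takes a cocoercivity inequality and a
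smooth or quadratic regularizer, which \ANSGD{} does not assume.

In this paper we take both tangents at the query point. Only one maximizer
appears, and it contributes a single term, which can be discarded whenever
$\gamma_{t+1}\ge(1-\alpha_t)\gamma_t$, where $\alpha_t$ is the momentum
weight. There is no drift to sum and there are no maximizers to compare. The
rest is the expansion of a square and one telescoping sum that serves both
theorems. This also removes the three-point lemma, the Cauchy--Schwarz
treatment of the noise, and the two separately unrolled recursions of the
original proof.

Several ingredients are borrowed. Convexity in $\gamma$, and measuring the
smoothed value against the unsmoothed value of the comparator, are used by
\citet{trandinh15} and \citet{bot19}. Shrinking $\gamma$ by a factor
$1-\alpha$ goes back to the excessive gap technique \citep{nesterov05gap}.
Closest to our argument is the conditional gradient analysis of
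\citet{yurtsever18}, where the same cancellation occurs because the query
point is the old iterate. Our treatment of momentum and noise is the standard
potential argument for smooth problems
\citep{tseng08,hu09,ghadimi12,bansal19,taylor19}.

\subsection{The Composite Setting}

We minimize $\Phi(\bx)=\E_\xi f(\bx,\xi)+g(\bx)$ over a Euclidean space, using
i.i.d.\ samples $\xi_1,\xi_2,\dots$. The loss has the form
\[
f(\bx,\xi)=\max_{\bu\in\U}\big[\langle A_\xi\bx,\bu\rangle-Q(\bu)\big],
\]
with $\U$ compact and convex, $Q$ continuous and convex, and $A_\xi$ a linear
map with $\E\|A_\xi\|^2<\infty$. The function $g(\bx)=\E_\xi g(\bx,\xi)$ has
unbiased sample gradients $\nabla g(\bx,\xi)$, and for some $0\le\mu\le L_g$,
\begin{equation}\label{eq:g}
\frac\mu2\|\bz-\by\|^2\le g(\bz)-g(\by)-\langle\nabla g(\by),\bz-\by\rangle
\le\frac{L_g}2\|\bz-\by\|^2\qquad\forall\,\by,\bz .
\end{equation}

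Section~\ref{sec:approach} describes the tangent plane and the algorithm.
Section~\ref{sec:analysis} states the rates, and Section~\ref{sec:example}
gives the counterexample to the printed constant. Proofs are collected at the
end. Appendices~\ref{app:plane}--\ref{app:strong} prove the rates without
quoting any result on smoothing or acceleration. Appendix~\ref{app:example}
concerns only the counterexample.

\section{Approach}\label{sec:approach}

\subsection{Stochastic Smoothing and Its Tangent Plane}

Let $\omega\ge0$ be continuous and $\zeta$-strongly convex on $\U$. Put
$D_\U:=\max_\U\omega$ and $K:=\E\|A_\xi\|^2/\zeta$. For $\gamma\ge0$ define
\begin{equation}\label{eq:fhat}
\hat f(\bx,\xi,\gamma):=\max_{\bu\in\U}
\big[\langle A_\xi\bx,\bu\rangle-Q(\bu)-\gamma\omega(\bu)\big],
\qquad F(\bx,\gamma):=\E_\xi\hat f(\bx,\xi,\gamma)+g(\bx).
\end{equation}
Directly from the definition,
\begin{equation}\label{eq:bias}
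\Phi(\bx)=F(\bx,0)\le F(\bx,\gamma)+\gamma D_\U .
\end{equation}
The bracket in \eqref{eq:fhat} is affine in the pair $(\bx,\gamma)$, so $F$ is
jointly convex. A tangent plane at one pair therefore bounds every surrogate
from below, including $\Phi$ itself.

\begin{lemma}\label{lm:plane}
Fix $\by$ and $\gamma>0$. The functions $\hat f(\cdot,\xi,\gamma)$ and
$F(\cdot,\gamma)$ are differentiable, and
$\nabla F(\by,\gamma)=\E_\xi[\nabla\hat f(\by,\xi,\gamma)+\nabla g(\by,\xi)]$.
Let $\ell(\bz):=F(\by,\gamma)+\langle\nabla F(\by,\gamma),\bz-\by\rangle$.
There is a number $b\ge0$ such that for all $\bz$ and all $\gamma'\ge0$,
\begin{align}
F(\bz,\gamma')&\ge\ell(\bz)+(\gamma-\gamma')\,b+\frac\mu2\|\bz-\by\|^2,
\label{eq:lower}\\
F(\bz,\gamma)&\le\ell(\bz)+\frac{L_g+K/\gamma}2\|\bz-\by\|^2.
\label{eq:upper}
\end{align}
\end{lemma}

Inequality \eqref{eq:upper} is the smoothness estimate of
\citet{nesterov05smooth}. We include its short proof.

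\subsection{The \ANSGD{} Iteration}

Algorithm~\ref{alg} is the method of \citet{og12}, with the stepsize used in
both of their theorems.

\begin{algorithm}[ht]
\caption{\ANSGD}\label{alg}
\begin{algorithmic}
\STATE INPUT: points $\bx_0,\bv_0$ and positive sequences
$\alpha_t,\theta_t,\gamma_{t+1}$. Put $\lambda_t:=\mu+\theta_t$ and
$\eta_t:=\alpha_t/\lambda_t$.
\FOR{$t=0,1,2,\dots$}
\STATE $\by_t\leftarrow
\big[(1-\alpha_t)\lambda_t\bx_t+\alpha_t\theta_t\bv_t\big]/(\lambda_t-\alpha_t\mu)$
\STATE $G_t\leftarrow\nabla\hat f(\by_t,\xi_{t+1},\gamma_{t+1})
+\nabla g(\by_t,\xi_{t+1})$
\STATE $\bx_{t+1}\leftarrow\by_t-\eta_tG_t$
\STATE $\bv_{t+1}\leftarrow(\theta_t\bv_t+\mu\by_t-G_t)/\lambda_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

In terms of the convex combination
$\bw_t:=(\theta_t\bv_t+\mu\by_t)/\lambda_t$, the first and last updates read
\begin{equation}\label{eq:w}
\by_t=(1-\alpha_t)\bx_t+\alpha_t\bw_t,\qquad \bv_{t+1}=\bw_t-G_t/\lambda_t .
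\end{equation}

\section{Convergence Analysis}\label{sec:analysis}

Fix any comparator $\bx$. Table~\ref{tab} collects the remaining notation.

\begin{table}[ht]
\centering
\caption{Notation for the analysis (with $\gamma_0:=0$).}\label{tab}
\smallskip
\begin{tabular}{c|c}
\hline
Symbol & Definition\\
\hline\hline
$\Delta_t$ & $\E F(\bx_t,\gamma_t)-\Phi(\bx)$\\
$D_t^2$ & $\frac12\E\|\bx-\bv_t\|^2$\\
$\bar G_t$ & $\nabla F(\by_t,\gamma_{t+1})$\\
$\sigma^2$ & $\sup_t\E\|G_t-\bar G_t\|^2$\\
$M_t$ & $L_g+K/\gamma_{t+1}$\\
$\rho_t$ & $\lambda_t-\alpha_tM_t$\\
\hline
\end{tabular}
\end{table}

Our $\sigma^2$ is at most that of \citet{og12}, who take the supremum inside
the expectation. We may assume it is finite. Since $\nabla F(\cdot,\gamma)$
grows at most linearly, the iterates are then square integrable, and all
expectations below are finite. Both rates come from the following one-step
inequality, in which $D_\U$ does not appear.

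\begin{lemma}\label{lm:step}
If $\alpha_t\le1$, $\rho_t>0$ and $\gamma_{t+1}\ge(1-\alpha_t)\gamma_t$, then
\begin{equation}\label{eq:step}
\Delta_{t+1}+\alpha_t\lambda_tD_{t+1}^2\le
(1-\alpha_t)\Delta_t+\alpha_t\theta_tD_t^2+\frac{\alpha_t\sigma^2}{2\rho_t}.
\end{equation}
\end{lemma}

\subsection{How to Sum the Steps}

Suppose that $\alpha_k=\gamma_{k+1}=\frac2{k+1}$ for $k\ge1$. The condition on
$\gamma$ holds at $k=1$ because $\alpha_1=1$. For $k\ge2$ it holds because
$(1-\alpha_k)\gamma_k=\frac{k-1}k\gamma_{k+1}$. Multiplying \eqref{eq:step} at
step $k$ by $k(k+1)/2$ gives
\[
\frac{k(k+1)}2\Delta_{k+1}+k\lambda_kD_{k+1}^2\le
\frac{(k-1)k}2\Delta_k+k\theta_kD_k^2+\frac{k\sigma^2}{2\rho_k}.
\]
We sum over $k=1,\dots,t$, drop $t\lambda_tD_{t+1}^2\ge0$, and apply
\eqref{eq:bias} at $\bx_{t+1}$. This proves:

\begin{lemma}\label{lm:sum}
Let $\alpha_k=\gamma_{k+1}=\frac2{k+1}$ and
$\rho_k=\lambda_k-L_g\alpha_k-K>0$ for $k\ge1$. Put
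$s_k:=k\theta_k-(k-1)\lambda_{k-1}$. Then for all $t\ge1$,
\begin{equation}\label{eq:sum}
\E[\Phi(\bx_{t+1})-\Phi(\bx)]\le
\frac2{t(t+1)}\sum_{k=1}^t\Big(s_kD_k^2+\frac{k\sigma^2}{2\rho_k}\Big)
+\frac{2D_\U}{t+1}.
\end{equation}
\end{lemma}

The two theorems below evaluate this sum for two choices of $\rho_k$.

\subsection{Rates for Composite Minimizations when $\mu=0$}

\begin{theorem}\label{thm:convex}
Let $\mu=0$ and $\Omega>0$. Run Algorithm~\ref{alg} with
$\alpha_t=\gamma_{t+1}=\frac2{t+2}$ and
$\theta_t=L_g\alpha_t+\frac\Omega{\sqrt{\alpha_t}}+K$. For every $\bx$ and
$t\ge0$, with $D^2:=\max_{0\le i\le t}D_i^2$,
\[
\E[\Phi(\bx_{t+1})-\Phi(\bx)]\le\frac{4L_gD^2}{(t+2)^2}
+\frac{2KD^2+2D_\U}{t+2}
+\frac{\sqrt2\,(\Omega D^2+\sigma^2/\Omega)}{\sqrt{t+2}} .
\]
\end{theorem}

This is Theorem~6 of \citet{og12}, with $2D_\U$ in place of $4D_\U$.

\subsection{Rates for Strongly Convex Minimizations}

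\begin{theorem}\label{thm:strong}
Let $\mu>0$. Run Algorithm~\ref{alg} with $\alpha_t=\gamma_{t+1}=\frac2{t+1}$
and $\theta_t=L_g\alpha_t+\frac\mu{2\alpha_t}+K-\mu$. Put
\[
C:=\max\Big\{\frac{4K}\mu,\ 2\Big(\frac{L_g}\mu\Big)^{1/3}\Big\},\qquad
\tilde D^2:=\max_{0\le i\le\min\{t,C\}}D_i^2 .
\]
For every $\bx$ and $t\ge1$,
\begin{equation}\label{eq:strong}
\E[\Phi(\bx_{t+1})-\Phi(\bx)]\le\frac{4L_g\tilde D^2}{t(t+1)}+\mathcal B
+\frac{2D_\U}{t+1}+\frac{4t\,\sigma^2}{\mu(t+1)^2},
\end{equation}
where $\mathcal B:=\dfrac{2K\tilde D^2}{t+1}$ if $t<C$, and
$\mathcal B:=\dfrac{2(C-2)K\tilde D^2}{t(t+1)}$ if $t\ge C$.
\end{theorem}

For comparison, Theorem~7 of \citet{og12} has the right-hand side
\begin{equation}\label{eq:printed}
\frac{6.58L_g\tilde D^2}{t(t+1)}+\mathcal B+\frac{4D_\U}{t+1}
+\frac{\kappa\,\sigma^2}{\mu(t+1)}
\end{equation}
with $\kappa=1$. (At $t=0$ its first denominator vanishes, so that case has no
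content.) Our first and third terms are smaller, and $\mathcal B$ is the same.
Our last term equals $t\alpha_t^2\sigma^2/\mu$, which is exactly the variance
term derived in their Appendix~D. The final display of that appendix replaces
it by $\sigma^2/(\mu(t+1))$, losing the factor $4$ in
$\alpha_t^2=4/(t+1)^2$. Theorem~\ref{thm:strong} gives \eqref{eq:printed} with
$\kappa=4$. It does not give $\kappa=1$, and the next section shows that no
proof can.

\section{An Example}\label{sec:example}

\begin{proposition}\label{prop:example}
For every $\kappa<4/3$ there are an instance of Theorem~\ref{thm:strong}, a
point $\bx$ and a time $t$ for which $\E[\Phi(\bx_{t+1})-\Phi(\bx)]$ exceeds
\eqref{eq:printed}. This holds with either definition of $\sigma^2$. In the
instance, $g$ is deterministic and each $f(\cdot,\xi)$ is a maximum of
finitely many affine functions.
\end{proposition}

Each sample pushes a new coordinate away from zero. We choose the slope of $g$
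along that coordinate so that a push at time $rT$ still costs about $4r^2/T^2$
at time $T$. The costs add up to about $\frac1T\int_0^14r^2\,dr=\frac4{3T}$.
Using one new coordinate per step is a familiar device in lower bounds
\citep{nemirovski83,harvey19}.

\section{Conclusions and Future Work}

Both rates of \ANSGD{} follow from one tangent plane and one telescoping sum.
When $\gamma_{t+1}\ge(1-\alpha_t)\gamma_t$, the recursion is that of a smooth
problem, and the smoothing error is paid once, at the final iterate. The best
constant $\kappa$ in \eqref{eq:printed} lies between $4/3$ and $4$. We leave
its exact value open.

\appendix

\section{Proof of Lemma \ref{lm:plane}}\label{app:plane}

\begin{proof}
Let $\bu_\xi$ attain the maximum defining $\hat f(\by,\xi,\gamma)$, and put
$\bd:=\bz-\by$. Using $\bu_\xi$ as a candidate at $(\bz,\gamma')$ gives
\[
\hat f(\bz,\xi,\gamma')\ge\hat f(\by,\xi,\gamma)
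+\langle A_\xi\bd,\bu_\xi\rangle+(\gamma-\gamma')\,\omega(\bu_\xi).
\]
At $(\by,\gamma)$ the bracket in \eqref{eq:fhat} is $\gamma\zeta$-strongly
concave in $\bu$, so it is at most
$\hat f(\by,\xi,\gamma)-\frac{\gamma\zeta}2\|\bu-\bu_\xi\|^2$. Hence
\[
\hat f(\bz,\xi,\gamma)-\hat f(\by,\xi,\gamma)-\langle A_\xi\bd,\bu_\xi\rangle
\le\max_{\bu}\Big[\langle A_\xi\bd,\bu-\bu_\xi\rangle
-\frac{\gamma\zeta}2\|\bu-\bu_\xi\|^2\Big]
\le\frac{\|A_\xi\|^2\|\bd\|^2}{2\gamma\zeta}.
\]
With $\gamma'=\gamma$, the two displays show that
$\nabla\hat f(\by,\xi,\gamma)=A_\xi^\top\bu_\xi$. Their expectations show in
the same way that $\E_\xi\hat f(\cdot,\xi,\gamma)$ has gradient
$\E_\xi A_\xi^\top\bu_\xi$ at $\by$. Adding \eqref{eq:g} to these expectations
gives \eqref{eq:lower} and \eqref{eq:upper}, with
$b:=\E_\xi\,\omega(\bu_\xi)\ge0$.
\end{proof}

\section{Proof of Lemma \ref{lm:step}}

\begin{proof}
We omit the index $t$ on $\alpha,\theta,\lambda,\eta,\rho,M,\by,\bw,G,\bar G$.
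Take $\ell$ and $b$ from Lemma~\ref{lm:plane} at $(\by,\gamma_{t+1})$. By
\eqref{eq:upper} and \eqref{eq:w},
\begin{align*}
F(\bx_{t+1},\gamma_{t+1})&\le\ell(\by)-\eta\langle\bar G,G\rangle
+\frac{M\eta^2}2\|G\|^2,\\
\frac{\alpha\lambda}2\|\bx-\bv_{t+1}\|^2
&=\frac{\alpha\lambda}2\|\bx-\bw\|^2+\alpha\langle G,\bx-\bw\rangle
+\frac\eta2\|G\|^2 .
\end{align*}
Add these and take expectations. The samples $\xi_1,\dots,\xi_t$ determine
$\by$ and $\bw$, and given these samples $G$ has mean $\bar G$. In particular
$\E\|G\|^2\le\E\|\bar G\|^2+\sigma^2$. Since $1-M\eta=\rho/\lambda>0$, the
coefficient of $\E\|\bar G\|^2$ is $\frac\eta2(M\eta-1)<0$, and that of
$\sigma^2$ is $\frac\eta2(1+M\eta)\le\frac\eta{2(1-M\eta)}=\frac\alpha{2\rho}$.
Thus
\begin{equation}\label{eq:mid}
\E F(\bx_{t+1},\gamma_{t+1})+\alpha\lambda D_{t+1}^2\le
\E\Big[\ell\big(\by+\alpha(\bx-\bw)\big)
+\frac{\alpha\lambda}2\|\bx-\bw\|^2\Big]+\frac{\alpha\sigma^2}{2\rho}.
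\end{equation}
By \eqref{eq:w}, $\by+\alpha(\bx-\bw)=(1-\alpha)\bx_t+\alpha\bx$. Apply
\eqref{eq:lower} at $(\bx_t,\gamma_t)$ with weight $1-\alpha$, and at
$(\bx,0)$ with weight $\alpha$:
\[
\ell\big(\by+\alpha(\bx-\bw)\big)\le(1-\alpha)F(\bx_t,\gamma_t)+\alpha\Phi(\bx)
-\underbrace{\big[\gamma_{t+1}-(1-\alpha)\gamma_t\big]\,b}_{\ge\,0}
-\frac{\alpha\mu}2\|\bx-\by\|^2 .
\]
Convexity of the squared norm gives
$\lambda\|\bx-\bw\|^2\le\theta\|\bx-\bv_t\|^2+\mu\|\bx-\by\|^2$. When both
bounds are inserted in \eqref{eq:mid}, the terms in $\|\bx-\by\|^2$ cancel.
Subtracting $\Phi(\bx)$ gives \eqref{eq:step}.
\end{proof}

\section{Proof of Theorem \ref{thm:convex}}

\begin{proof}
Number the iterations from $1$ instead of $0$. Then Lemma~\ref{lm:sum} applies
with $n=t+1$ steps and $\rho_k=\Omega\sqrt{(k+1)/2}$. The sequence
$k\theta_k=k\lambda_k$ increases, so the $s_k$ are nonnegative, and their sum
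is $n\theta_n$. The sequence $k/\rho_k$ also increases, so its sum is at most
$n^2/\rho_n$. The right-hand side of \eqref{eq:sum} is therefore at most
$\alpha_n\theta_nD^2+\sigma^2/\rho_n+\alpha_nD_\U$. With
$\alpha_n=\frac2{t+2}$, this is the stated bound.
\end{proof}

\section{Proof of Theorem \ref{thm:strong}}\label{app:strong}

\begin{proof}
Since $L_g\ge\mu$, we have $C\ge2$ and $\theta_k\ge\sqrt{2L_g\mu}-\mu>0$.
Iteration $0$ is well defined, as $\lambda_0>2\mu$, and only supplies $\bx_1$
and $\bv_1$. Lemma~\ref{lm:sum} applies with
\[
\rho_k=\frac{\mu(k+1)}4,\qquad s_k=\frac{2L_g}{k(k+1)}+K-\frac{\mu k}2 .
\]
For $k\ge C$, each of the first two terms of $s_k$ is at most $\mu k/4$, so
$s_k\le0$. For $1\le k<C$ we use $\mu k/2\ge\mu/2\ge2K/C$. Since
$\sum_{k\ge1}\frac1{k(k+1)}=1$,
\[
\sum_{k=1}^ts_kD_k^2\le
\Big[2L_g+\min\{t,C\}\Big(1-\frac2C\Big)K\Big]\tilde D^2
\le2L_g\tilde D^2+\frac{t(t+1)}2\,\mathcal B .
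\]
Each of the $t$ noise terms satisfies
$\frac{k\sigma^2}{2\rho_k}\le\frac{2t\sigma^2}{\mu(t+1)}$. Substituting in
\eqref{eq:sum} gives \eqref{eq:strong}.
\end{proof}

\section{Proof of Proposition \ref{prop:example}}\label{app:example}

\begin{proof}
\emph{The instance.} Let $m$ be a large integer, and put
\[
T=m^8,\qquad \mu=1,\qquad L_g=m^{12},\qquad \zeta=m^{-4}.
\]
For $0\le j<m$ let $r_j=j/m$, $a_j=2r_j/(1-r_j^2)\le m$ and $c_j=a_j/T$. Let
$h_j\ge0$ be the Huber function with $h_j(0)=0$ whose derivative at $z$ is
$(L_g-1)z$ clipped to $[-c_j,c_j]$. The variable is an $m\times N$ matrix
$\bz$ with the Frobenius norm, where $N\ge m$ is chosen below. Set
\[
h(\bz)=\sum_{j,i}h_j(z_{ji}),\qquad g(\bz)=\tfrac12\|\bz\|^2+h(\bz),
\]
so that \eqref{eq:g} holds. Let $\xi$ be uniform on $\{1,\dots,N\}$, and let
$A_\xi\bz$ be minus the $\xi$-th column of $\bz$. Let $\U$ be the probability
simplex in $\mathbb R^m$, and
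\[
Q(\bu)=-\frac4{mT}\sum_jr_ju_j,\qquad
\omega(\bu)=\frac1m\sum_jr_j^2u_j+\frac\zeta2\|\bu\|^2 .
\]
Then $K=m^4$, $C=4m^4$ and $D_\U\le2/m$. Take $\bx_0=\bv_0=\bx=0$ and $t=T$.
If $\bu_k$ is the maximizer used at step $k$, the algorithm satisfies
\begin{equation}\label{eq:dyn}
\bv_{k+1}=\Big(1-\frac1{\lambda_k}\Big)\bv_k
-\frac{A_{\xi_{k+1}}^\top\bu_k+\nabla h(\by_k)}{\lambda_k},\qquad
\bx_{k+1}=(1-\alpha_k)\bx_k+\alpha_k\bv_{k+1},
\end{equation}
where $\lambda_k=\frac{k+1}4+\frac{2L_g}{k+1}+K$. Each column stays zero until
it is sampled. All limits below are as $m\to\infty$.

\medskip\noindent
\emph{The size of \eqref{eq:printed}.} At any point, the $N$ possible sample
gradients of $\hat f$ have norm at most $1$ and disjoint supports. Their mean
thus has norm at most $N^{-1/2}$, and $\|G_k-\bar G_k\|\le1+N^{-1/2}$ always.
For $k\le C$, the matrix $\nabla h(\by_k)$ has at most $Cm$ nonzero entries,
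each of size at most $m/T$, so its norm is at most $1$. By \eqref{eq:dyn},
$\|\bv_{k+1}\|\le\|\bv_k\|+(k+1)/L_g$ for these $k$. Hence
$\|\bv_k\|\le C^2/L_g$ for $k\le C$, and $\tilde D^2\le128/T$. It follows that
for $\kappa\ge0$, which we may assume, \eqref{eq:printed} is at most
$(\kappa+o(1))/T$.

\medskip\noindent
\emph{Reduction to distinct samples.} For every $\bz$,
\[
\Phi(\bz)-\Phi(0)\ge h(\bz)-\E_\xi\|A_\xi\bz\|\ge h(\bz)-\|\bz\|/\sqrt N .
\]
Since $\|G_k\|\le1+L_g\|\by_k\|$, the norm $\|\bx_{T+1}\|$ is bounded by a
number depending only on $m$. Choose $N$ so large that
$\|\bx_{T+1}\|/\sqrt N\le1/(mT)$ always, and that $\xi_1,\dots,\xi_{T+1}$ are
distinct with probability at least $1-1/m$. Fix $\delta\in(0,\frac12)$ with
$I:=\int_\delta^{1-\delta}4r^2\,dr>\kappa$. Since $h\ge0$, it suffices to show
that $T\,h(\bx_{T+1})\ge I-o(1)$ whenever the samples are distinct. Assume
from now on that they are.

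\medskip\noindent
\emph{Which coordinate is pushed.} At step $s\le T$ the sampled column of
$\by_s$ is zero, so $\bu_s$ minimizes $Q/\gamma_{s+1}+\omega$ over the
simplex. Up to a constant, this function is
\[
\frac1m\sum_jd_ju_j+\frac\zeta2\|\bu\|^2,\qquad
d_j:=\Big(r_j-\frac{s+1}T\Big)^2 .
\]
Say that $s$ is \emph{matched} to $j$ if
$|r_j-\frac{s+1}T|\le\frac1{2m}-\frac1{m^2}$. In that case
$(d_i-d_j)/m\ge2m^{-4}>\zeta$ for all $i\ne j$, so the first-order condition
shows that $\bu_s$ is the $j$-th vertex. Each $j$ with
$r_j\in[\delta,1-\delta]$ has $(1-o(1))T/m$ matched steps.

\medskip\noindent
\emph{One coordinate.} Fix such a pair $(j,s)$ and write $r,a,c$ for
$r_j,a_j,c_j$. The error terms below are uniform in $j$, $s$ and $k$. We
follow the entries $x_k,y_k,v_k$ in position $(j,\xi_{s+1})$. They vanish for
$k\le s$, and $v_{s+1}=1/\lambda_s$. For $s<k\le T$ the gradient in this
position is $y_k+h_j'(y_k)$. We first solve the recursion with $h_j'$ replaced
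by the constant $c$, and then check that this changes nothing.

After the replacement, \eqref{eq:dyn} gives for $s\le k\le T$
\[
v_{k+1}+c=\Big(\frac1{\lambda_s}+c\Big)\prod_{i=s+1}^k\Big(1-\frac1{\lambda_i}\Big),
\qquad
\frac{k(k+1)}2\,x_{k+1}=S_k:=\sum_{i=s}^ki\,v_{i+1}.
\]
In this range $\lambda_i=(1+o(1))\,i/4$, so the product is $(s/k)^4+o(1)$.
Hence $Tv_{k+1}=(4/r+a)(rT/k)^4-a+o(1)$, and a Riemann sum gives
\begin{align*}
Tx_{T+1}&=2\int_r^1\tau\Big[\Big(\frac4r+a\Big)\frac{r^4}{\tau^4}-a\Big]d\tau+o(1)\\
&=4r(1-r^2)-a(1-r^2)^2+o(1)=2r(1-r^2)+o(1).
\end{align*}

The numbers $v_{k+1}$ decrease in $k$, so the increments of $S_k$ change sign
at most once, from positive to negative. Since $S_s\to4$ and $S_T\to\infty$,
we get $S_k\ge\min\{S_s,S_T\}\ge1$ for large $m$. Therefore
$x_{k+1}\ge T^{-2}>c/(L_g-1)$. For $k>s$ we also have
$x_{k+1}=(1-\eta_k)y_k-\eta_kc$ with $0<\eta_k<1$, so $y_k\ge x_{k+1}$. Thus
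$h_j'(y_k)=c$ along the computed trajectory, and by induction on $k$ it is the
true trajectory. As $x_{T+1}$ also lies in the linear part of $h_j$,
\[
T^2h_j(x_{T+1})=a\,Tx_{T+1}-\frac{a^2}{2(L_g-1)}=4r^2+o(1).
\]

\medskip\noindent
\emph{Summing.} Different steps use different columns. Adding over all matched
pairs,
\[
T\,h(\bx_{T+1})\ge\frac1m\sum_{j:\ \delta\le r_j\le1-\delta}4r_j^2-o(1)=I-o(1).
\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bansal and Gupta(2019)]{bansal19}
N.~Bansal and A.~Gupta.
Potential-function proofs for gradient methods.
\emph{Theory of Computing}, 15(4), 2019.

\bibitem[Bo\c{t} and B\"ohm(2019)]{bot19}
R.~I. Bo\c{t} and A.~B\"ohm.
Variable smoothing for convex optimization problems using stochastic gradients.
arXiv:1905.06553, 2019.

\bibitem[Duchi et~al.(2012)]{duchi12}
J.~C. Duchi, P.~L. Bartlett, and M.~J. Wainwright.
Randomized smoothing for stochastic optimization.
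\emph{SIAM J. Optim.}, 22(2):674--701, 2012.

\bibitem[Ghadimi and Lan(2012)]{ghadimi12}
S.~Ghadimi and G.~Lan.
Optimal stochastic approximation algorithms for strongly convex stochastic
composite optimization I: A generic algorithmic framework.
\emph{SIAM J. Optim.}, 22(4):1469--1492, 2012.

\bibitem[Harvey et~al.(2019)]{harvey19}
N.~J.~A. Harvey, C.~Liaw, Y.~Plan, and S.~Randhawa.
Tight analyses for non-smooth stochastic gradient descent.
In \emph{COLT}, 2019.

\bibitem[Hu et~al.(2009)]{hu09}
C.~Hu, J.~T. Kwok, and W.~Pan.
Accelerated gradient methods for stochastic optimization and online learning.
In \emph{NIPS}, 2009.

\bibitem[Nemirovski and Yudin(1983)]{nemirovski83}
A.~Nemirovski and D.~Yudin.
\emph{Problem Complexity and Method Efficiency in Optimization}.
Wiley, 1983.

\bibitem[Nesterov(2005a)]{nesterov05gap}
Yu.~Nesterov.
Excessive gap technique in nonsmooth convex minimization.
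\emph{SIAM J. Optim.}, 16(1):235--249, 2005a.

\bibitem[Nesterov(2005b)]{nesterov05smooth}
Yu.~Nesterov.
Smooth minimization of non-smooth functions.
\emph{Math. Program.}, 103:127--152, 2005b.

\bibitem[Ouyang and Gray(2012)]{og12}
H.~Ouyang and A.~Gray.
Stochastic smoothing for nonsmooth minimizations: Accelerating SGD by
exploiting structure.
arXiv:1205.4481, 2012. Short version in \emph{ICML}, 2012.

\bibitem[Taylor and Bach(2019)]{taylor19}
A.~Taylor and F.~Bach.
Stochastic first-order methods: Non-asymptotic and computer-aided analyses via
potential functions.
In \emph{COLT}, 2019. arXiv:1902.00947.

\bibitem[Tran-Dinh(2015)]{trandinh15}
Q.~Tran-Dinh.
Adaptive smoothing algorithms for nonsmooth composite convex minimization.
arXiv:1509.00106, 2015.

\bibitem[Tseng(2008)]{tseng08}
P.~Tseng.
On accelerated proximal gradient methods for convex-concave optimization.
Manuscript, 2008.

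\bibitem[Wang and Zhang(2023)]{wang23}
R.~Wang and C.~Zhang.
Stochastic smoothing accelerated gradient method for general constrained
nonsmooth convex composite optimization.
arXiv:2308.01252, 2023.

\bibitem[Yurtsever et~al.(2018)]{yurtsever18}
A.~Yurtsever, O.~Fercoq, F.~Locatello, and V.~Cevher.
A conditional gradient framework for composite convex minimization with
applications to semidefinite programming.
In \emph{ICML}, 2018. arXiv:1804.08544.

\end{thebibliography}

\end{document}
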